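# On Extended ASOR-like Iteration Methods That Converge Whenever the Absolute Value Equation Is Uniquely Solvable for All Right-Hand Sides

Claude

*Autonomous unpublished manuscript*

**Abstract:** SOR-like methods for the absolute value equation (AVE) $Ax-|x|=b$ are usually analyzed under the condition $\|A^{-1}\|<1$. We assume only that the AVE is uniquely solvable for every $b$, and denote its condition number by $c$. If the auxiliary unknown of the alternative SOR-like (ASOR-like) method is copied $\lceil 8c\rceil$ times, and the copies are relaxed at geometrically decreasing rates, the iteration converges globally and linearly. It needs one solve with $A$ per step, and its convergence factor, $1-e^{-O(1+c)}$, does not depend on the dimension. A harmonic averaging variant converges under the same assumption with no parameter at all. The original two-by-two scheme also converges if each component has its own suitable parameter. For $n\ge3$ and large $c$, the best factor attainable with such parameters in $(0,1]$, chosen from $n$ and $c$ alone, is $1-c^{-\Theta(n)}$. Methods that combine Picard residuals with scalar coefficients need $c^{\Omega(\log c)}$ steps in the worst case over all dimensions. The first two results also give convergent projection methods for complementarity problems with a P-matrix or a Lipschitz uniform P-function.

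**Keywords:** absolute value equations; SOR-like method; unique solvability; global convergence; optimal parameter; P-matrix

**MSC:** 65F10; 65H10; 90C33

## 1. Introduction

Given $A\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, the absolute value equation (AVE) asks for $x\in\mathbb R^n$ with
$$Ax-|x|-b=0,\tag{1}$$
where $|x|$ is taken componentwise. It is the case $B=-I$ of the generalized AVE (GAVE)
$$Ax+B|x|-b=0.\tag{2}$$
Both problems are equivalent to the linear complementarity problem (LCP) and are NP-hard in general [1–3]. Let $\mathbb D$ be the set of diagonal matrices with entries in $[-1,1]$. Unique solvability has the following characterization.

**Lemma 1** ([4]; see also [3], Theorem 3)**.** *The AVE (1) has a unique solution for every $b$ if and only if $A-D$ is nonsingular for every $D\in\mathbb D$.*

We call such a matrix $A$ *admissible*. Its condition number [5] is
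$$c(A)=\max_{D\in\mathbb D}\|(A-D)^{-1}\|.$$
The familiar condition $\nu:=\|A^{-1}\|<1$ of [2] is sufficient for admissibility, but it is not necessary.

Every admissible AVE can be solved by pivoting or Newton-type methods whose coefficient matrix changes from step to step [6,7]. SOR-like methods are attractive because they factorize $A$ only once. They were introduced by Ke and Ma [8], and their parameter was studied in [9,10]. Zhang, Yu and Yuan [11] rewrote (1) as $Ay-|x|=b$, $x-y=0$, and obtained the following method.

---

**Algorithm 1** ([11])**.** (The ASOR-like iteration method)

Given $x^0,y^0\in\mathbb R^n$ and $\omega>0$, compute for $k=0,1,\dots$
$$\begin{cases}y^{k+1}=(1-\omega)y^k+\omega A^{-1}(|x^k|+b),\\ x^{k+1}=(1-\omega)x^k+\omega y^{k+1}.\end{cases}\tag{3}$$

---

The parameter ranges in [8,10,11] require $\nu<1$. Recent iterative methods likewise assume more than admissibility, such as monotonicity [12] or an entrywise contraction condition [13]. For Algorithm 1 some restriction is unavoidable: Example 1 below is admissible, has $\nu$ arbitrarily close to 1, and is unstable for every $\omega>0$.

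This paper shows that the idea of [11], which is to duplicate the unknown, reaches every admissible matrix when it is applied repeatedly. It also takes up the question of optimal parameters raised at the end of [11]. The results are as follows.

- With $\lceil8c(A)\rceil$ copies of $y$ and explicit scalar parameters, the iteration converges globally and linearly for every admissible $A$ (Theorem 1).
- A single parameter-free averaged Picard iteration converges for every admissible $A$ (Theorem 2).
- Scheme (3) converges for every admissible $A$ when $\omega$ is replaced by a suitable diagonal matrix (Theorem 3). Among diagonal parameters in $(0,1]$ chosen from $n$ and a bound on $c(A)$, ours are optimal up to the constant in an exponent (Theorem 4).
- No scalar choice of parameters, even an adaptive one, gives a number of steps polynomial in $c(A)$ uniformly in the dimension (Theorem 5).

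To our knowledge, these are the first SOR-like methods shown to converge under the necessary and sufficient condition of Lemma 1. The guaranteed rates can be very slow, and we make no claim of practical efficiency.

Several ideas come from elsewhere. Theorem 1 rests on the method of continuity, which Gaponenko [14] turned into nested iterations for monotone operators, and on the separation of time scales used in singular perturbation theory [15]. The iteration in Theorem 2 is a mean value process in the sense of Mann [16], with the classical harmonic means [17]. Theorem 3 is a global, nonsmooth counterpart of the Fisher–Fuller theorem [18]. Theorem 5 uses the polynomial approximation view of semi-iterative methods [19,20], and the fact that eigenvalues of P-matrices can approach the negative axis [21].

Section 2 contains the auxiliary results. Section 3 presents the methods and proves their convergence. Section 4 studies the optimal parameters, Section 5 gives examples, and Section 6 concludes the paper.

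## 2. Preliminaries

We use the Euclidean norm and the spectral norm. Lemma 3 and Theorems 1 and 2 hold, with the same proofs, for any norm on $\mathbb R^n$. For all $x,x'\in\mathbb R^n$ there is $D\in\mathbb D$ such that
$$|x|-|x'|=D(x-x').\tag{4}$$

We say that a map $T:\mathbb R^n\to\mathbb R^n$ satisfies *condition (H)* if there is a function $\gamma:[0,1]\to(0,c]$, with $c<\infty$, such that
$$\|T(x)-T(x')\|\le\gamma(\theta)\,\big\|x-x'-\theta\,(T(x)-T(x'))\big\|\tag{H}$$
for all $x,x'\in\mathbb R^n$ and $\theta\in[0,1]$.

**Lemma 2.** *If $A$ is admissible, then the Picard map $T(x)=A^{-1}(|x|+b)$ satisfies (H) with the nondecreasing function $\gamma(\theta)=\max_{D\in\mathbb D}\|(A-\theta D)^{-1}\|$ and with $c=c(A)$.*

**Proof.** Put $u=T(x)-T(x')$ and $v=x-x'-\theta u$. By (4), $Au=D(v+\theta u)$, so $u=(A-\theta D)^{-1}Dv$. The function $\gamma$ is nondecreasing because the sets $\theta\mathbb D$ increase with $\theta$. □

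**Lemma 3.** *If $T$ satisfies (H), then $I-\theta T$ is a bijection for every $\theta\in[0,1]$. In particular, $T$ has a unique fixed point $x^*$.*

**Proof.** If $x-\theta T(x)=x'-\theta T(x')$, then (H) gives $T(x)=T(x')$, and hence $x=x'$.

Suppose that $I-\theta T$ has an inverse $R$, as it does for $\theta=0$. By (H), $T\circ R$ is $c$-Lipschitz. For $0<\delta<1/c$ and any $v$, the map $u\mapsto T(R(v+\delta u))$ is therefore a contraction. If $u$ is its fixed point, then $x=R(v+\delta u)$ solves $x-(\theta+\delta)T(x)=v$. Finitely many such steps cover $[0,1]$. □

## 3. Extended ASOR-like Iteration Methods

Let $\alpha_0,\dots,\alpha_{m-1}$ be positive numbers with sum 1. For nonsingular $A$, the AVE (1) is equivalent to
$$\begin{cases}Ay_j-|x|=b,\quad j=0,\dots,m-1,\\ x-\sum_{j=0}^{m-1}\alpha_jy_j=0.\end{cases}\tag{5}$$
For $m=1$ this is the system of [11]. We apply block SOR to (5), giving each block row its own relaxation parameter. With $T(x)=A^{-1}(|x|+b)$, the method reads as follows.

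---

**Algorithm 2.** (The extended ASOR-like iteration method)

Let $\omega\in(0,1]$ and $\omega_j=4^{-j}\omega$. Given $x^0,y_0^0,\dots,y_{m-1}^0\in\mathbb R^n$, compute for $k=0,1,\dots$
$$\begin{cases}y_j^{k+1}=(1-\omega_j)y_j^k+\omega_jT(x^k),\quad j=0,\dots,m-1,\\ x^{k+1}=(1-\omega)x^k+\omega\sum_{j=0}^{m-1}\alpha_jy_j^{k+1}.\end{cases}\tag{6}$$

---

Each step evaluates $T$ once, and $m=1$ gives Algorithm 1. Write $\theta_j=\sum_{i<j}\alpha_i$, so that $\theta_0=0$ and $\theta_m=1$.

**Theorem 1.** *Let $T$ satisfy (H), and suppose that*
$$\alpha_0\ge\alpha_1\ge\dots\ge\alpha_{m-1},\qquad \alpha_j\gamma(\theta_j)\le\tfrac18\quad(0\le j<m).\tag{7}$$
*Let $E$ be the largest distance from $x^*$ to one of the initial vectors. Then the iterates of (6) satisfy*
$$\|x^k-x^*\|\le2^{m+2}(1+c+m)\Big(1-\frac{\omega}{6\cdot4^{m-1}}\Big)^kE.\tag{8}$$
*In particular, (8) holds for the AVE (1) with any admissible $A$ and any $b$, if $m\ge8c(A)$ and $\alpha_j=1/m$.*

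**Proof.** We omit the index $k$ and mark quantities at step $k+1$ by a superscript $+$. For $0\le j\le m$, use Lemma 3 to define $z_j$ and $u_j$ by
$$z_j-\theta_jT(z_j)=v_j:=\sum_{i\ge j}\alpha_iy_i,\qquad u_j=T(z_j).\tag{9}$$
Thus $z_j$ is the value that $x$ would have if the $j$ fastest copies were at equilibrium and the others were frozen. In particular, $z_0=\sum_i\alpha_iy_i$ and $z_m=u_m=x^*$. Define
$$r_j=u_{j+1}-y_j,\qquad V=\max\Big\{\frac{\|x-z_0\|}{4\alpha_0},\ \max_{0\le j<m}2^{-j}\|r_j\|\Big\}.$$

By (9), $z_{j+1}-\theta_jT(z_{j+1})=v_j+\alpha_jr_j$. Comparing this with the equation for $z_j$, and using (H) and (7), we obtain
$$\|u_{j+1}-u_j\|\le\gamma(\theta_j)\alpha_j\|r_j\|\le\tfrac18\,2^jV.\tag{10}$$
Condition (H) at $\theta=0$ gives $\|T(x)-u_0\|\le\gamma(0)\|x-z_0\|\le V/2$. Hence
$$\|T(x)-u_{j+1}\|\le\Big(\frac12+\frac{2^{j+1}-1}8\Big)V\le\frac58\,2^jV.\tag{11}$$
Since $y_j^+-y_j=\omega_j(r_j+T(x)-u_{j+1})$, it follows that
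$$\|y_j^+-y_j\|\le\tfrac{13}8\,\omega_j2^jV=\tfrac{13}8\,\omega2^{-j}V.\tag{12}$$

The vector $u_{j+1}$ depends only on the copies $y_i$ with $i>j$. For these indices, (7) gives $\gamma(\theta_{j+1})\alpha_i\le1/8$. Therefore (H) and (12) yield
$$\|u_{j+1}^+-u_{j+1}\|\le\frac18\sum_{i>j}\|y_i^+-y_i\|\le\frac{13}{64}\,\omega_j2^jV.\tag{13}$$
We now insert (11) and (13) into the identity
$$r_j^+=(1-\omega_j)r_j-\omega_j(T(x)-u_{j+1})+(u_{j+1}^+-u_{j+1}),$$
and find
$$2^{-j}\|r_j^+\|\le\Big(1-\omega_j+\frac58\omega_j+\frac{13}{64}\omega_j\Big)V=\Big(1-\frac{11}{64}\omega_j\Big)V.$$
Moreover, $x^+-z_0^+=(1-\omega)(x-z_0^+)$, and (12) gives $\|z_0^+-z_0\|\le\frac{13}4\alpha_0\omega V$. Thus
$$\frac{\|x^+-z_0^+\|}{4\alpha_0}\le\Big(1-\frac3{16}\omega\Big)V.$$
The last two estimates imply
$$V^+\le(1-\omega_{m-1}/6)\,V.\tag{14}$$

It remains to compare $V$ with the error. By (10),
$$\|y_j-x^*\|\le\|r_j\|+\|u_{j+1}-u_m\|\le2^mV.$$
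Hence $\|x-x^*\|\le(4+2^m)V\le2^{m+2}V$.

At $k=0$, compare (9) with $x^*-\theta_jT(x^*)=(1-\theta_j)x^*$. By (H), $\|u_j-x^*\|\le cE$, so $\|r_j\|\le(1+c)E$. Also $\|x^0-z_0\|\le2E$ and $\alpha_0\ge1/m$. The initial value of $V$ is therefore at most $(1+c+m)E$, and (14) gives (8). The last assertion follows from Lemma 2. □

**Remark 1.** *Unequal weights can reduce $m$. For the AVE, take $\alpha_j=\min\{1/(8\gamma(\theta_j)),\,1-\theta_j\}$. Since $\gamma$ is nondecreasing, (7) holds, and $\int_{\theta_j}^{\theta_{j+1}}\gamma\ge1/8$ for $j\le m-2$. Consequently,*
$$m\le1+8\int_0^1\gamma(\theta)\,d\theta.$$
*Suppose that $\nu\ge1$. We have $\gamma(\theta)\le\nu/(1-\theta\nu)$ for $\theta\le1/\nu-1/c$, so the integral is at most $\ln(c/\nu)+1+c(1-1/\nu)$. For $\omega=1$, the number of steps is thus polynomial in $c$ as long as $c(1-1/\nu)=O(\log c)$.*

Algorithm 2 requires an upper bound for $c$. With equal weights, it gives roughly the same weight to each time scale in the history of $T(x^k)$. Harmonic weights do this on all scales at once, which suggests a method with no parameter. Let $H_k=\sum_{j=1}^k1/j$.

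---

**Algorithm 3.** (The harmonically averaged iteration method)

Given $x^0\in\mathbb R^n$, compute for $k=1,2,\dots$
$$x^k=\frac1{H_k}\sum_{i=0}^{k-1}\frac{T(x^i)}{k-i}.\tag{15}$$

---

This method stores all previous values of $T$.

**Theorem 2.** *If $T$ satisfies (H), then the iterates of (15) satisfy $\|x^k-x^*\|=O(k^{-1/2})$ for every $x^0$, with a constant that depends on $T$ and $x^0$. In particular, Algorithm 3 solves the AVE (1) for every admissible $A$ and every $b$.*

**Proof.** Put $u_k=T(x^k)-x^*$ and $t_k=1/(k+1)$. By (15),
$$x^k-x^*=u_k+\frac{\Lambda_k}{H_k},\qquad\Lambda_k:=\sum_{i<k}\frac{u_i-u_k}{k-i}\quad(k\ge1).\tag{16}$$
Let $M_k$ be the largest of the quotients
$$\frac{\|u_l\|}{\sqrt{t_l}}\quad(0\le l\le k),\qquad\frac{\|u_l-u_i\|}{\sqrt{t_i-t_l}}\quad(0\le i<l\le k).$$
We show that the sequence $M_k$ is bounded. We use the estimates
$$\sum_{a=1}^l\frac1{\sqrt{a(l+1-a)}}\le\pi,\qquad\sum_{a=1}^l\frac1{(\tau+a)\sqrt{a(l+1-a)}}\le\frac{\pi}{\sqrt{\tau(\tau+l+1)}}\quad(\tau>0).\tag{17}$$
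They hold because the summands are positive convex functions of $a$ on $(0,l+1)$, and the right-hand sides are their integrals over this interval.

Fix $k_0$ with $H_{k_0}\ge20c$. Let $k>k_0$ and $M=M_k$. The first estimate in (17) gives
$$\|\Lambda_l\|\le\pi M\sqrt{t_l}\qquad(1\le l\le k).\tag{18}$$
Applying (H) to $x^l$ and $x^*$ with $\theta=1$, we obtain
$$\|u_l\|\le\frac{c\|\Lambda_l\|}{H_l}\le\frac\pi{20}M\sqrt{t_l}\qquad(k_0\le l\le k).\tag{19}$$

Now let $0\le l<k$, and put
$$\tau=k-l,\qquad d=\sqrt{t_l-t_k}=\sqrt{\frac{\tau}{(k+1)(l+1)}}.$$

*Case 1: $\tau\le l$.* Splitting the sum $\Lambda_k$ at $i=l$ gives
$$\Lambda_k=S_1+\Lambda_l-S_2-(H_k-H_\tau)(u_k-u_l),$$
where
$$S_1=\sum_{l\le i<k}\frac{u_i-u_k}{k-i},\qquad S_2=\sum_{i<l}\frac{\tau\,(u_i-u_l)}{(k-i)(l-i)}.$$
Together with (16), this yields
$$x^k-x^l-\frac{H_\tau}{H_k}(u_k-u_l)=\frac1{H_k}\Big(S_1-S_2-\frac{H_k-H_l}{H_l}\Lambda_l\Big).\tag{20}$$
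Since $\sum_{j\le\tau}j^{-1/2}\le2\sqrt\tau$, we have $\|S_1\|\le2Md$. The second estimate in (17), with $a=l-i$, gives $\|S_2\|\le\pi Md$. Furthermore, $H_l\ge1$ and
$$H_k-H_l\le\frac{\tau}{l+1}\le\sqrt{\frac{2\tau}{k+1}}.$$
By (18), the last term in the parentheses in (20) therefore has norm at most $\sqrt2\pi Md$. As $2+\pi+\sqrt2\pi<10$, condition (H) with $\theta=H_\tau/H_k$ gives
$$\|u_k-u_l\|\le\frac{10cMd}{H_k}\le\frac{Md}2.$$

*Case 2: $\tau\ge l+1$.* Then $t_k\le t_l/2$, so $d\ge\sqrt{t_l/2}\ge\sqrt{t_k}$, and
$$\frac{\|u_k-u_l\|}d\le\frac{\|u_k\|}{\sqrt{t_k}}+\sqrt2\,\frac{\|u_l\|}{\sqrt{t_l}}\le\frac M2+\sqrt2M_{k_0}.$$
Here we used (19) for $u_k$. For $u_l$ we used (19) if $l\ge k_0$, and the definition of $M_{k_0}$ otherwise.

Every quotient involving $u_k$ is thus at most $M_k/2+\sqrt2M_{k_0}$. Hence $M_k\le\max\{M_{k-1},2\sqrt2M_{k_0}\}$, and the sequence $M_k$ is bounded. The assertion follows from (16) and (18). □

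For the AVE, the time scales can also be assigned to the components of $x$. No additional copies are then needed. With $\Omega=\mathrm{diag}(\omega_1,\dots,\omega_n)$, consider the componentwise version of (3):
$$\begin{cases}y^{k+1}=(I-\Omega)y^k+\Omega A^{-1}(|x^k|+b),\\ x^{k+1}=(I-\Omega)x^k+\Omega y^{k+1}.\end{cases}\tag{21}$$
We say that (21) *converges with factor* $\varrho<1$ for $A$ if, for every $b$, there is $C$ such that
$$\|(x^k-x^*,y^k-x^*)\|\le C\varrho^k\|(x^0-x^*,y^0-x^*)\|$$
for all $k$ and all initial vectors.

**Theorem 3.** *Let $A$ be admissible with $c(A)\le c$. Put $p=12(1+c)^2$ and $\omega_j=p^{2-2j}$ for $j=1,\dots,n$. Then (21) converges with factor $1-p^{-2n}$.*

**Proof.** In this proof, subscripts on vectors denote components. Let $e_j$ be the $j$-th unit vector, and let $P_j$ project onto the first $j$ coordinates. For $0\le j\le n$, define $u^{(j)}$ by
$$Au^{(j)}-P_j|u^{(j)}|=b+(I-P_j)|x|.$$
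Since $P_j\mathbb D\subset\mathbb D$, the proofs of Lemmas 2 and 3 show that $u^{(j)}$ exists and is unique. By (4), it is a $c$-Lipschitz function of $(x_{j+1},\dots,x_n)$. Also, $u^{(0)}=T(x)$ and $u^{(n)}=x^*$.

Put $w_j=u^{(j)}_j$. Subtracting consecutive equations gives
$$u^{(j-1)}-u^{(j)}=(|x_j|-|w_j|)\,Ge_j,\qquad G=(A-P_{j-1}D)^{-1},\tag{22}$$
for some $D\in\mathbb D$. For $|t|\le1$, the matrix $G^{-1}-te_je_j^\top$ has an inverse of norm at most $c$. Hence $1-tG_{jj}\ne0$ and $|G_{jj}/(1-tG_{jj})|\le c$ for all such $t$. It follows that $|G_{jj}|\le1-\kappa$, where $\kappa=1/(1+c)$.

Define
$$V=\max_j\,p^{-j}\max\Big\{|x_j-w_j|,\ \frac{|y_j-w_j|}{1-\kappa/2}\Big\},\qquad W_j=p^jV,$$
and note that $c/(p-1)\le\kappa/12$. Summing (22) over the indices $1,\dots,j$, we obtain
$$|T_j(x)-w_j|\le(1-\kappa)W_j+c\sum_{i<j}W_i\le\Big(1-\frac{11}{12}\kappa\Big)W_j.$$
The two lines of (21) now give, in turn,
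$$|y_j^+-w_j|\le\Big(1-\frac\kappa2-\frac5{12}\kappa\omega_j\Big)W_j,\qquad|x_j^+-w_j|\le\Big(1-\frac12\kappa\omega_j\Big)W_j.$$
Moreover, $|x_j^+-x_j|=\omega_j|y_j^+-x_j|\le2\omega_jW_j$. Therefore
$$|w_j^+-w_j|\le2c\sum_{i>j}\omega_iW_i\le\frac{2c}{p-1}\,\omega_jW_j\le\frac16\kappa\omega_jW_j.$$
Combining these estimates yields $V^+\le(1-\kappa\omega_n/4)V\le(1-p^{-2n})V$.

Finally, (22) gives $|w_j-x_j^*|\le c\sum_{i>j}W_i$, so the error is bounded by a constant multiple of $V$. Conversely, $V$ is bounded by a constant multiple of the error, because $w_j$ is Lipschitz in $x$ and equals $x_j^*$ at $x=x^*$. □

The class of matrices in Theorems 1–3 cannot be enlarged, in the following sense.

**Corollary 1.** *For nonsingular $A$, the following statements are equivalent. Here "converges" means that, for each $b$, the sequence $x^k$ has a limit that does not depend on the initial vectors.*

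1. *The AVE (1) is uniquely solvable for every $b$.*
2. *Algorithm 2 with $\omega=1$ and $\alpha_j=1/m$ converges for all sufficiently large $m$.*
3. *Algorithm 3 converges.*
4. *Iteration (21) converges for some diagonal $\Omega$ with entries in $(0,1]$.*

**Proof.** Statement 1 implies the others by Lemma 1 and Theorems 1–3. Conversely, in each scheme $x^k\to\bar x$ implies $T(x^k)\to T(\bar x)$. The averages that define $x^k$ then tend to $T(\bar x)$, so $\bar x$ solves (1). Every solution generates a constant sequence, so there is no other solution. □

## 4. Optimal Parameters for the ASOR-like Iteration Methods

In this section we ask how much a better choice of parameters can gain. We begin with (21), for which we need a family of matrices of order three. Below, $S$ denotes the cyclic shift matrix of the indicated order.

**Lemma 4.** *Let $0<\varepsilon<1/2$, $\beta=1-\varepsilon^3$ and $B_\varepsilon=\beta I-\varepsilon^2S\in\mathbb R^{3\times3}$. Then $A_\varepsilon=B_\varepsilon^{-1}$ is admissible and $c(A_\varepsilon)\le18\varepsilon^{-9}$.*

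**Proof.** The matrix $B_\varepsilon$ is nonsingular because $\beta>\varepsilon^2$. For $D=\mathrm{diag}(d_1,d_2,d_3)\in\mathbb D$,
$$\det(I-B_\varepsilon D)=\prod_i(1-\beta d_i)+\varepsilon^6d_1d_2d_3.$$
If $d_1d_2d_3\ge0$, this is at least $\varepsilon^9$. Otherwise some $d_i$ is negative, and the determinant is at least
$$\varepsilon^6(1+\beta|d_i|)-\varepsilon^6|d_i|\ge\beta\varepsilon^6\ge\varepsilon^9.$$
Now use $(A_\varepsilon-D)^{-1}=(I-B_\varepsilon D)^{-1}B_\varepsilon$, the bounds $\|B_\varepsilon\|\le2$ and $\|I-B_\varepsilon D\|\le3$, and the inequality $\|X^{-1}\|\le\|X\|^2/|\det X|$ for matrices of order three. □

**Theorem 4.** *There is an absolute constant $c_0$ with the following property. Let $n\ge3$, $c\ge c_0$ and $\omega_1,\dots,\omega_n\in(0,1]$. If (21) converges with factor $\varrho$ for every admissible $A\in\mathbb R^{n\times n}$ with $c(A)\le c$, then*
$$\varrho\ge1-(18/c)^{(n-2)/36}.$$
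*Together with Theorem 3, this shows that the optimal factor on this class is $1-c^{-\Theta(n)}$.*

**Proof.** Choose $b$ so that $x^*>0$. Near the solution, the error recursion is linear, and its spectral radius is at most $\varrho$. A number $\lambda\ne0$ is an eigenvalue of this recursion if
$$\det\big(\mathrm{diag}(f_i(\lambda))-A^{-1}\big)=0,\qquad f_i(\lambda)=\frac{(\lambda-1+\omega_i)^2}{\omega_i^2\lambda}.\tag{23}$$

Put $\varepsilon=(18/c)^{1/9}$. Suppose that three parameters, say $\omega_1,\omega_2,\omega_3$, lie within a factor $\varepsilon^{-1/2}$ of one another. Take $A=A_\varepsilon\oplus2I$, which satisfies $c(A)\le c$. For its first block, (23) reads
$$\prod_{i=1}^3(f_i(\lambda)-\beta)+\varepsilon^6=0.\tag{24}$$
Let $a_i=(2-\omega_i)/\omega_i$, let $\bar a=(a_1a_2a_3)^{1/3}\ge1$, and let $q_i=a_i/\bar a$. Then $q_1q_2q_3=1$ and $\varepsilon^{1/2}/2\le q_i\le2\varepsilon^{-1/2}$. Substituting $\lambda=1+\varepsilon^2s/\bar a$ gives
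$$\frac{f_i(\lambda)-\beta}{\varepsilon^2q_i}=\frac1\lambda\Big(s+\frac{\varepsilon^2q_is^2}{(2-\omega_i)^2}\Big)+\frac\varepsilon{q_i}=s+O(\varepsilon^{1/2})$$
for $|s|\le2$, with an absolute implied constant. Thus (24) becomes $s^3+1+O(\varepsilon^{1/2})=0$. If $c_0$ is large enough, Rouché's theorem gives a root with $|s-e^{i\pi/3}|<1/4$. This root has $\operatorname{Re}s>0$, so $|\lambda|>1$, which is a contradiction.

Consequently, when the parameters are arranged in decreasing order, they drop by a factor of at least $\varepsilon^{-1/2}$ every two places. Hence $\omega_{\min}\le\varepsilon^{(n-2)/4}$. For $A=2I$, the equation $f_i(\lambda)=1/2$ with $\omega_i=\omega_{\min}$ has a root in $(1-\omega_{\min},1)$. Therefore $\varrho\ge1-\omega_{\min}$, as claimed. □

We turn to scalar parameters. A *scalar method* is a rule of the form
$$x^k=x^0+\sum_{i<k}\beta_{ki}\,(T(x^i)-x^i),\tag{25}$$
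where the real coefficients may depend on $k$, on $A$ and on the residuals $T(x^i)-x^i$ observed so far. This class contains Algorithms 1 and 2, started with all initial vectors equal and with arbitrary, possibly varying, parameters. It also contains Algorithm 3 and Anderson acceleration.

**Theorem 5.** *Fix a scalar method and an integer $k\ge1$.*

*(a) For every odd $N\ge5$, there are an AVE with admissible $A$ and $c(A)\le4^N$, and a vector $x^0\ne x^*$, such that*
$$\|x^k-x^*\|\ge\exp\big(-8k\,2^{-N(N-2)/6}\big)\,\|x^0-x^*\|.$$

*(b) For every $c\ge1$, there are a linear map $T$ satisfying (H) with $\gamma\equiv c$, and a vector $x^0\ne x^*$, such that*
$$\|x^k-x^*\|\ge\exp\big(-5k\,e^{-\pi c/6}\big)\,\|x^0-x^*\|.$$

*In both parts the dimension may depend on $k$. In (b), the coefficients may depend on $T$ in place of $A$.*

**Proof.** Let $\mathcal P_k$ be the set of real polynomials $q$ of degree at most $k$ with $q(1)=1$. If (25) is applied to a linear map $B$, then $x^k=q(B)x^0$ for some $q\in\mathcal P_k$.

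*Step 1: reduction to polynomial approximation.* Let $K\subset\mathbb C$ be compact, and suppose that $\max_K|q|\ge\delta$ for all $q\in\mathcal P_k$. By the minimax theorem, some probability measure on $K$ satisfies $\int|q|^2\ge\delta^2$ for all $q\in\mathcal P_k$. Only finitely many moments are involved, so by Carathéodory's theorem it may be taken to consist of finitely many atoms $\mu_l$ with weights $w_l$.

For each $l$, take any real normal matrix $B_l$ with eigenvalue $\mu_l$. Let $v_l$ be a real unit vector in the sum of its eigenspaces for $\mu_l$ and $\bar\mu_l$. Then $B=\bigoplus B_l$ and the unit vector $v=\bigoplus\sqrt{w_l}\,v_l$ satisfy
$$\|q(B)v\|^2=\sum_lw_l|q(\mu_l)|^2\ge\delta^2\qquad(q\in\mathcal P_k).\tag{26}$$
We shall also use Bernstein's growth bound: if $\deg q\le k$, then
$$|q(t)|\le(2|t|+1)^k\max_{[-1,1]}|q|\qquad(t\in\mathbb C).\tag{27}$$

*Step 2: the matrices for (a).* Put $r=2^{-N}$. Let $M=aI+gS\in\mathbb R^{N\times N}$, where $a\ge r$, $0\le g\le2a$ and $a+g<1$. Define the normal matrix $A=(I-M)^{-1}(I+M)$. For $D\in\mathbb D$,
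$$(I-M)(A-D)=(I-D)+M(I+D)=(I+SF)\Delta,$$
where $\Delta=(I-D)+a(I+D)$ and $F=g(I+D)\Delta^{-1}$ are diagonal. The diagonal entries of $\Delta$ are at least $2r$, and those of $F$ lie in $[0,2]$. Since $N$ is odd and $(SF)^N=(\det F)I$,
$$(I+SF)^{-1}=\frac1{1+\det F}\sum_{j=0}^{N-1}(-SF)^j,$$
which has norm at most $2^N$. As $\|I-M\|\le2$, the matrix $A$ is admissible and $c(A)\le4^N$.

The eigenvalues of $A^{-1}$ are $\mu(\lambda)=(1-\lambda)/(1+\lambda)$, where $\lambda$ runs over the eigenvalues of $M$. The choice $g=0$ realizes every $\lambda\in[1/4,1/2]$. For $0\le s\le1/4$, the choice $a=r+s$, $g=2s\cos(\pi/N)$ realizes
$$\lambda=r-se^{\pm2\pi i/N},$$
because $-e^{\pm\pi i/N}$ are eigenvalues of $S$. Let $K$ be the image of all these numbers under $\mu$. It contains the interval $[1/3,3/5]$.

*Step 3: the estimate for (a).* Let $q\in\mathcal P_k$ and $\delta_q=\max_K|q|$. On the sector $|\zeta|\le1/4$, $|\arg\zeta|\le2\pi/N$, consider the subharmonic function
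$$h(\zeta)=\ln|q(\mu(r-\zeta))|-8k\operatorname{Re}\big((4\zeta)^{N/6}\big).$$
On the two straight edges, $\mu(r-\zeta)\in K$ and the real part is nonnegative, so $h\le\ln\delta_q$.

On the arc, the real part is at least $1/2$, and $|\mu(r-\zeta)|\le11/5$. The affine map that takes $[1/3,3/5]$ onto $[-1,1]$ sends such a value to a point of modulus at most 20. By (27), $|q|\le41^k\delta_q\le e^{4k}\delta_q$ there, so again $h\le\ln\delta_q$.

The maximum principle at $\zeta=r$, where $q(\mu(0))=1$, gives
$$\ln\delta_q\ge-8k(4r)^{N/6}=-8k\,2^{-N(N-2)/6}.$$

Apply Step 1 with the inverses of the matrices from Step 2 as blocks, and put $A=B^{-1}$. Then $c(A)\le4^N$. Run the method on the linear map $B$ from $v$, obtaining $v^0,\dots,v^k$. Choose $x^*$ with all entries larger than $\max_i\|v^i\|$, and set $b=Ax^*-x^*$ and $x^0=x^*+v$. By induction, the AVE produces the same residuals and the positive iterates $x^i=x^*+v^i$. Part (a) now follows from (26).

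*Step 4: part (b).* Consider the rectangle $1/2\le\operatorname{Re}w\le1+1/c$, $|\operatorname{Im}w|\le1/c$. Let $K$ consist of $[-1/2,1/2]$ and the numbers $1/w$ with $w$ on the top, bottom or right side. Then $|\mu/(1-\theta\mu)|\le c$ for $\mu\in K$ and $\theta\in[0,1]$. Hence every real normal matrix with spectrum in $K$ satisfies (H).

For $q\in\mathcal P_k$, put $\delta_q=\max_K|q|$. On the left side of the rectangle, (27) gives $|q(1/w)|\le9^k\delta_q$. It follows that
$$\ln|q(1/w)|-5k\operatorname{Re}e^{-\pi c(w-1/2)/3}\le\ln\delta_q$$
on the whole boundary, and therefore at $w=1$. Thus $\ln\delta_q\ge-5ke^{-\pi c/6}$, and Step 1 completes the proof. □

**Remark 2.** *With $c=4^N$, part (a) says that a scalar method may need $\frac{\ln2}{8}\,c^{(\log_2c-4)/24}$ steps to halve the error. Part (b) shows that the exponential dependence on $c$ in Theorem 1 is optimal for maps satisfying (H), up to the constant in the exponent. For the AVE itself, we have not closed the gap between $c^{\Omega(\log c)}$ and $e^{O(c)}$. Theorem 5 does not apply to methods that use products with $A^\top$ or solves with other matrices.*

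## 5. Examples

The following examples are analytical; no numerical experiments are reported.

**Example 1.** Let $A=A_\varepsilon$ be as in Lemma 4, and choose $b$ so that $x^*>0$. Then $\nu\le1+\varepsilon^2$. The matrix $A^{-1}$ has the eigenvalue $\mu=1-\varepsilon^3+\varepsilon^2e^{i\pi/3}$, and $\operatorname{Re}\sqrt\mu\ge\sqrt{\operatorname{Re}\mu}>1$.

Let $s_1,s_2$ be the roots of $s^2-\omega\sqrt\mu\,s+\omega-1=0$. By (23), the square of each nonzero root is an eigenvalue of the local error recursion of Algorithm 1. Suppose that $|s_1|,|s_2|\le1$. Since their product is real, we can write $s_1=r_1e^{i\varphi}$ and $s_2=r_2e^{-i\varphi}$ with $r_1,r_2\in[-1,1]$. Then
$$\omega\operatorname{Re}\sqrt\mu=(r_1+r_2)\cos\varphi\le1+r_1r_2=\omega,$$
which is impossible. Thus $x^*$ is unstable under Algorithm 1 for every $\omega>0$, whereas the methods of Theorems 1–3 converge from every starting point.

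**Example 2.** The GAVE (2) is uniquely solvable for every $b$ if and only if $A+BD$ is nonsingular for every $D\in\mathbb D$ [22]. In that case, the proof of Lemma 2 shows that $T(x)=A^{-1}(b-B|x|)$ satisfies (H) with
$$c=1+\max_{D\in\mathbb D}\|(A+BD)^{-1}B\|.$$
Theorems 1 and 2 therefore apply to every such GAVE.

**Example 3.** Consider the complementarity problem
$$x\ge0,\qquad F(x)\ge0,\qquad x^\top F(x)=0.$$
Suppose that $F:\mathbb R^n\to\mathbb R^n$ is $L$-Lipschitz and is a uniform P-function [23], that is, for some $\sigma>0$ and all $x,x'$,
$$\max_i\,(x_i-x_i')(F_i(x)-F_i(x'))\ge\sigma\|x-x'\|^2.$$
This includes every LCP with a P-matrix. The solutions are the fixed points of $T(x)=\max\{0,x-F(x)\}$.

Put $\xi=x-x'$ and $\eta=F(x)-F(x')$. Each component of $\xi-\theta(T(x)-T(x'))$ is a convex combination of $\xi_i$ and $\eta_i$. At a maximizing index these two numbers have the same sign, with $|\eta_i|\ge\sigma\|\xi\|$ and $|\xi_i|\ge(\sigma/L)\|\xi\|$. Since $\|T(x)-T(x')\|\le(1+L)\|\xi\|$, condition (H) holds with $c=(1+L)\max\{1,L\}/\sigma$. By Theorem 2, the projection method
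$$x^k=\frac1{H_k}\sum_{i<k}\frac{\max\{0,\,x^i-F(x^i)\}}{k-i}$$
converges from every starting point. It needs no monotonicity, derivatives, linear solves or step size. Theorem 1 gives a stationary version that converges linearly.

## 6. Conclusions

Repeating the duplication of the unknown that defines the ASOR-like method, and relaxing the copies on separated time scales, gives a globally convergent iteration for every AVE that is uniquely solvable for all right-hand sides. A parameter-free harmonic average and a componentwise version of the two-by-two scheme cover the same class. For componentwise parameters in $(0,1]$ chosen from $n\ge3$ and a large bound $c$ on the condition number, the optimal factor is $1-c^{-\Theta(n)}$.

Two questions remain open. For scalar parameters, the optimal dimension-independent number of steps lies between $c^{\Omega(\log c)}$ and $e^{O(c)}$, and its exact order is unknown. It is also unknown whether diagonal parameters adapted to $A$ can give the two-by-two scheme a rate independent of $n$.

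## References

1. Mangasarian, O.L. Absolute value programming. *Comput. Optim. Appl.* **2007**, *36*, 43–53.
2. Mangasarian, O.L.; Meyer, R.R. Absolute value equations. *Linear Algebra Appl.* **2006**, *419*, 359–367.
3. Hladík, M.; Moosaei, H.; Hashemi, F.; Ketabchi, S.; Pardalos, P.M. An overview of absolute value equations: From theory to solution methods and challenges. *arXiv* **2024**, arXiv:2404.06319.
4. Wu, S.-L.; Li, C.-X. The unique solution of the absolute value equations. *Appl. Math. Lett.* **2018**, *76*, 195–200.
5. Zamani, M.; Hladík, M. Error bounds and a condition number for the absolute value equations. *Math. Program.* **2023**, *198*, 85–113.
6. Rohn, J. Systems of linear interval equations. *Linear Algebra Appl.* **1989**, *126*, 39–78.
7. Zhang, C.; Wei, Q.J. Global and finite convergence of a generalized Newton method for absolute value equations. *J. Optim. Theory Appl.* **2009**, *143*, 391–403.
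8. Ke, Y.-F.; Ma, C.-F. SOR-like iteration method for solving absolute value equations. *Appl. Math. Comput.* **2017**, *311*, 195–202.
9. Guo, P.; Wu, S.-L.; Li, C.-X. On the SOR-like iteration method for solving absolute value equations. *Appl. Math. Lett.* **2019**, *97*, 107–113.
10. Chen, C.; Yu, D.; Han, D. Optimal parameter for the SOR-like iteration method on solving the system of absolute value equations. *arXiv* **2020**, arXiv:2001.05781.
11. Zhang, Y.; Yu, D.; Yuan, Y. On the alternative SOR-like iteration method for solving absolute value equations. *Symmetry* **2023**, *15*, 589.
12. Wang, H.; Xia, Y. A line-search-free coordinate proximal predictor-corrector method for monotone absolute value equations. *arXiv* **2026**, arXiv:2608.24346.
13. Sengar, A.K.S.; Kumar, B.; Deepmala. A relaxed maximum-based normal S-iteration method for generalized absolute value equations. *arXiv* **2026**, arXiv:2610.06154.
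14. Gaponenko, Yu.L. The parameter-extension method for an equation of the second kind with a Lipschitz-continuous and monotonic operator. *USSR Comput. Math. Math. Phys.* **1986**, *26*.
15. Kokotović, P.; Khalil, H.K.; O'Reilly, J. *Singular Perturbation Methods in Control: Analysis and Design*; Academic Press: London, UK, 1986.
16. Mann, W.R. Mean value methods in iteration. *Proc. Am. Math. Soc.* **1953**, *4*, 506–510.
17. Hardy, G.H. *Divergent Series*; Clarendon Press: Oxford, UK, 1949.
18. Fisher, M.E.; Fuller, A.T. On the stabilization of matrices and the convergence of linear iterative processes. *Proc. Camb. Philos. Soc.* **1958**, *54*, 417–425.
19. Eiermann, M.; Niethammer, W.; Varga, R.S. A study of semiiterative methods for nonsymmetric systems of linear equations. *Numer. Math.* **1985**, *47*, 505–533.
20. Greenbaum, A.; Gurvits, L. Max-min properties of matrix factor norms. *SIAM J. Sci. Comput.* **1994**, *15*, 348–358.
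21. Kellogg, R.B. On complex eigenvalues of M and P matrices. *Numer. Math.* **1972**, *19*, 170–175.
22. Wu, S.-L.; Shen, S.-Q. On the unique solution of the generalized absolute value equation. *Optim. Lett.* **2021**, *15*, 2017–2024.
23. Facchinei, F.; Pang, J.-S. *Finite-Dimensional Variational Inequalities and Complementarity Problems*; Springer: New York, NY, USA, 2003.
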